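\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\reals}{{\mbox{\bf R}}}

\title{Exact Projection onto Many CVaR Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that projects a vector of $m$ scenario losses
exactly onto $r$ conditional value-at-risk (CVaR) constraints in
$O(m\log(r+1))+r^{2+o(1)}$ arithmetic operations. The levels, limits and
scenario probabilities are arbitrary. Luxenberg, P\'erez-Pi\~neiro, Diamond and
Boyd project onto one such constraint in $O(m\log m)$ operations. Our bound is
linear for fixed $r$, stays within $O(m\log m)$ for up to $m^{1/2-\epsilon}$
constraints, and is optimal throughout this range. With $m$ constraints it is
nearly quadratic. The algorithm is a dynamic program that stores two numbers per
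constraint in place of its value functions.
\end{abstract}

\tableofcontents

\section{Introduction}
One CVaR constraint controls one tail average of a loss distribution. To shape
the distribution, one imposes limits at several levels \cite{RU,KPU}.
Luxenberg, P\'erez-Pi\~neiro, Diamond and Boyd \cite{LPDB} solve large quadratic
programs with a single CVaR constraint by operator splitting. Their method rests
on an exact $O(m\log m)$ projection, where $m$ is the number of scenarios.

We make two contributions. The first is a structural result: projection onto $r$
CVaR constraints reduces to $O(r)$ one-dimensional searches, each guided by a
test with $O(r)$ steps. The second is a way to perform these searches, which
gives a total cost nearly quadratic in $r$ and avoids sorting when $r$ is small.

\subsection{Conditional value-at-risk}
Let the scenarios have positive probabilities $p_1,\ldots,p_m$. The CVaR of
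$z\in\reals^m$ at level $\beta\in(0,1)$ is
\[
\phi_\beta(z)=\min_t\Big\{t+\frac1{1-\beta}\sum_{i=1}^m p_i(z_i-t)_+\Big\}.
\]
It is the average of the quantile function of $z$ over the upper tail of mass
$1-\beta$ \cite{RU}.

\subsection{Projection onto several CVaR constraints}
Given $v\in\reals^m$, levels $\beta_j\in(0,1)$ and limits $\kappa_j\in\reals$,
we solve
\begin{equation}\label{e-proj}
\begin{array}{ll}
\mbox{minimize} & \frac12\sum_{i=1}^m p_i(z_i-v_i)^2\\
\mbox{subject to} & \phi_{\beta_j}(z)\le\kappa_j,\quad j=1,\ldots,r.
\end{array}
\end{equation}
With equal probabilities this is the Euclidean projection. An \emph{operation}
is an addition, subtraction, multiplication, division or comparison of real
numbers, or a memory access. The input need not be sorted or in general position.

\begin{theorem}\label{t-main}
A deterministic algorithm solves \eqref{e-proj} exactly in
\[
O(m\log(r+1))+r^{2+o(1)}
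\]
operations. For large $r$ the second term is
$r^2\,2^{O(\sqrt{\log r\log\log r})}$. For every $r<m$ there are levels and
limits for which any algebraic computation tree that solves \eqref{e-proj} with
equal probabilities has depth $\Omega(m\log(r+1))$.
\end{theorem}

The complexity is therefore $\Theta(m\log(r+1))$ for $r\le m^{1/2-\epsilon}$,
for every fixed $\epsilon>0$. The projection in \cite{LPDB} is the case $r=1$,
$p_i=1/m$, with $(1-\beta_1)m$ an integer.

\paragraph{Operator splitting.}
The iteration in \cite{LPDB} uses the risk constraint only through its
projection. With Theorem~\ref{t-main} it handles $r$ constraints on the same
loss vector, with no extra copies of that vector and the same linear system.
Unequal probabilities are handled by scaling the $i$th splitting equation by
$\sqrt{p_i}$.

\subsection{Related work}
For one constraint, the projection is described by two thresholds \cite{WDST}.
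Roth and Cui \cite{RC} and Luxenberg et al.\ \cite{LPDB} find them in linear
time after sorting. Pan and Yan \cite{PY} avoid sorting, prove finite
termination, and observe linear time in experiments. Davis \cite{Davis} projects
onto an ordered weighted $\ell_1$ ball in $O(m\log m)$ time, and Wu and Ding
\cite{WD} treat such problems by root finding. All of these problems have one
budget and hence one multiplier to search for. Problem \eqref{e-proj} has $r$,
and our main concern is the dependence on $r$.

If the sum of the $k$ largest entries is bounded for every $k$, by a concave
function of $k$, the feasible set is the downward closure of a permutahedron.
Lim and Wright \cite{LW} project onto permutahedra by isotonic regression, in
$O(m\log d)$ time when there are $d$ distinct entries. That reduction does not
cover arbitrary levels and limits. Extensions of Tardos's algorithm to quadratic
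programs \cite{GS,CLM} give strongly polynomial bounds for matrices with small
integer entries, but do not use the structure exploited here. We know of no
published algorithm for \eqref{e-proj} with the bound of Theorem~\ref{t-main}.

Our test is a shooting method for the optimality conditions. Running it at an
unknown parameter is Megiddo's parametric search \cite{Megiddo}. To avoid
sorting we use the deferred search tree of Karp, Motwani and Raghavan \cite{KMR}
with linear-time selection \cite{BFPRT}.

\subsection{Outline}
In \S\ref{s-prelim} we derive the structure of the projection. In
\S\ref{s-alg} we state the algorithm, bound its cost, prove it correct, and give
the lower bound. We close with variations in \S\ref{s-ext}.

\section{CVaR projection preliminaries}\label{s-prelim}
From now on $i,j,l$ index constraints. Put $k_j=1-\beta_j$ and
$d_j=k_j\kappa_j$. Since CVaR is nondecreasing in $\beta$, after deleting
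implied constraints we may assume
\[
0<k_1<\cdots<k_r<1,\qquad \kappa_1>\cdots>\kappa_r.
\]
We set $k_0=d_0=0$ and $\kappa_0=\infty$.

\subsection{Sorted projection}\label{s-sorted}
Identify $v$ with the nonincreasing step function on $(0,1)$ in which each
scenario occupies an interval of length equal to its probability. The jumps of
$v$ and the points $k_j$ form a grid. A \emph{profile} is a nonincreasing
function that is constant on the cells of this grid. We write $z(x+)$ for its
value just to the right of $x$, and use capitals for integrals, as in
$Z(x)=\int_0^x z$. Problem \eqref{e-proj} is equivalent to
\begin{equation}\label{e-sorted}
\begin{array}{ll}
\mbox{minimize} & \frac12\int_0^1(z-v)^2\\
\mbox{subject to} & z\mbox{ is a profile},\quad Z(k_j)\le d_j,\quad j=1,\ldots,r.
\end{array}
\end{equation}
Indeed, rearranging a feasible vector in decreasing order and averaging over the
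cells gives a feasible profile that is no farther from $v$. Conversely,
averaging a profile over a level set of $v$ does not increase the concave
function $Z$, and it lowers the objective unless it changes nothing. So the
solution of \eqref{e-sorted} is constant on level sets of $v$, and defines a
vector.

For a pair $0\le j<i\le r$ we use the notation
\[
I=(k_j,k_i),\qquad h=k_i-k_j,\qquad s=(d_i-d_j)/h,
\]
\[
A(t)=\int_I(t-v)_+,\qquad B(t)=\int_I(v-t)_+,\qquad
T_j(t)=\int_{k_j}^1(v-t)_+,
\]
with subscripts $ij$ when needed. We have $s<\kappa_i<\kappa_j$ for $j\ge1$, and
$s=\kappa_i$ for $j=0$. The functions $A,B,T_j$ are convex, piecewise affine,
and strictly monotone where positive. For $\theta\le\alpha$,
\begin{equation}\label{e-clip}
\int_I\max\{\theta,\min\{\alpha,v-u\}\}=h\theta+B(\theta+u)-B(\alpha+u).
\end{equation}

\subsection{Optimality conditions}
We use two families of subproblems. For $j<i$, the \emph{head problem} is
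\[
F_{ij}(\theta)=\min\Big\{\frac12\int_0^{k_i}(z-v)^2 \;\Big|\;
z\ge\theta,\ Z(k_i)=d_i,\ Z(k_l)\le d_l\mbox{ for }l\le j\Big\},
\]
over profiles on $(0,k_i)$. The function $F_{ij}$ is closed, convex and
nondecreasing. It is finite exactly for $\theta\le\kappa_i$, where the constant
$\kappa_i$ is feasible. As for any strictly convex quadratic program with a
parametric right-hand side, the solution is unique, continuous and piecewise
affine in $\theta$. We put $F_i=F_{i,i-1}$ and $F_0=0$.

The \emph{shifted problem} is to project $v-u$, where $u\in\reals$, onto the
profiles on $(0,1)$ that satisfy constraints $1,\ldots,j$. Its solution is
$y_j^u$, so our goal is $y_r^0$.

Both problems have a \emph{pinned} and a \emph{reversed} variant, in which
$Z(k_j)\le d_j$ is replaced by $Z(k_j)=d_j$ and by $Z(k_j)\ge d_j$,
respectively. Let $z_j^u$ solve the pinned shifted problem. Note that
$y_0^u=z_0^u=v-u$.

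\begin{lemma}\label{l-tail}
For all $j$ and $u$ there is an $\alpha$ with
\begin{equation}\label{e-incl}
T_j(\alpha+u)\in\partial F_j(\alpha).
\end{equation}
For any such $\alpha$, the profile $z_j^u$ attains $F_j(\alpha)$ on $(0,k_j)$
and equals $\min\{\alpha,v-u\}$ on $(k_j,1)$. On $(k_j,1)$ it is continuous and
nonincreasing in $u$, with limits $\kappa_j$ as $u\to-\infty$ and $-\infty$ as
$u\to\infty$.
\end{lemma}
\begin{proof}
The case $j=0$ is clear. Otherwise a profile consists of a profile on $(0,k_j)$
that is at least $\alpha$ and one on $(k_j,1)$ that is at most $\alpha$, for
some $\alpha$. The first has a fixed integral, so the shift changes its cost by
a constant. The best choice of the second is $\min\{\alpha,v-u\}$. It remains to
minimize
\begin{equation}\label{e-alpha}
F_j(\alpha)+\frac12\int_{k_j}^1(v-u-\alpha)_+^2 .
\end{equation}
The minimum is attained at $z_j^u(k_j+)$, and \eqref{e-incl} is the optimality
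condition.

Let $u<u'$, with solutions $\alpha,\alpha'$ of \eqref{e-incl}. If
$\alpha'\le\alpha$, then $z_j^{u'}\le z_j^u$ on $(k_j,1)$. If $\alpha'>\alpha$,
monotonicity of $\partial F_j$ gives $T_j(\alpha+u)\le T_j(\alpha'+u')$, which
forces $T_j(\alpha+u)=0$. Then $z_j^u=v-u\ge z_j^{u'}$ on $(k_j,1)$. Projections
are continuous, and the limit as $u\to\infty$ is clear. As $u\to-\infty$ we have
$T_j(\alpha+u)\ge T_j(\kappa_j+u)\to\infty$, so \eqref{e-incl} forces
$\alpha\to\kappa_j$.
\end{proof}

Head problems are solved by clipping these profiles from below. For a pair $j<i$
and $\theta\in[-\infty,s]$, define
\[
\psi_\theta(u)=\int_I\max\{\theta,z_j^u\}-hs .
\]
By Lemma~\ref{l-tail}, $\psi_\theta$ is continuous and nonincreasing. If
$\theta<s$, it takes both signs.

\begin{lemma}\label{l-clip}
Let $-\infty<\theta<s$ and $\psi_\theta(u)=0$. Then $z_j^u(k_j+)\ge s$. The
profile $\hat z=\max\{\theta,z_j^u\}$ on $(0,k_i)$ solves the pinned head
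problem, and $A(\theta+u)$ is a subgradient of its optimal value at $\theta$.
The same holds
\begin{itemize}
\item[(a)] for the head problem itself, if $z_j^u=y_j^u$;
\item[(b)] for the reversed head problem, if $z_j^u$ solves the reversed shifted
problem and $\partial F_j(s)=\{0\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $z=z_j^u$ and take $\alpha$ as in \eqref{e-incl}. The mean of $\hat z$ on
$I$ is $s>\theta$, so $\alpha\ge z(k_j+)\ge s$. Thus $\hat z=z$ on $(0,k_j)$,
and $\hat z$ is feasible.

Let $g=z-v+u$. Then $\int_0^1g(z'-z)\ge0$ for all $z'$ feasible in the
corresponding variant of the shifted problem. On $(k_j,1)$ we have
$g=-(v-u-\alpha)_+\le0$, and $g$ vanishes wherever $\hat z\ne z$. Let $z_1$ be
feasible for the variant of the head problem in question, with lower bound
$\theta_1$. Since $z_1$ and $\hat z$ have the same integral, the cost of $z_1$
exceeds that of $\hat z$ by at least
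\[
\int_0^{k_i}(\hat z-v+u)(z_1-\hat z)\ \ge\
\int_0^{k_i}g(z_1-z)+A(\theta+u)(\theta_1-\theta).
\]
Here we used $\hat z-v+u=g+(\theta-z)_+$. It suffices to show that the last
integral is nonnegative.

If $g=0$ on $(k_i,1)$, this follows by extending $z_1$ with a constant.
Otherwise $z=\alpha$ throughout $I$, so $\alpha=s$, and $T_j(s+u)>0$ belongs to
$\partial F_j(s)$. This is excluded in (b). In the other two variants
$Z_1(k_j)\le d_j$, so $z_1(k_j+)\ge s$. Let $z_2$ equal $z_1$ on $(0,k_j)$ and
the constant $z_1(k_j+)$ on $(k_j,1)$. Then $z_2\ge z_1$ on $I$ and $z_2\ge z$
on $(k_i,1)$, so
\[
0\le\int_0^1g(z_2-z)\le\int_0^{k_i}g(z_1-z).\qedhere
\]
\end{proof}

\subsection{Release points and landmarks}
We next determine when a constraint can be dropped. Call $\tau_j$ a
\emph{release point} of constraint $j\ge1$ if
\begin{equation}\label{e-release}
y_{j-1}^{\tau_j}=z_j^{\tau_j},\qquad
F_j\mbox{ is constant on }\big(-\infty,\,z_j^{\tau_j}(k_j+)\big).
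\end{equation}
We put $\tau_0=\infty$. The algorithm constructs release points in order, and in
this subsection we assume that $\tau_1,\ldots,\tau_j$ have been found.

\begin{lemma}\label{l-release}
If $u\le\tau_j$, then $y_j^u=z_j^u$. If $u\ge\tau_j$, then $y_j^u=y_{j-1}^u$ and
$z_j^u$ solves the reversed shifted problem. For $x\ge k_j$, the integral
$Y_j^u(x)$ is nonincreasing in $u$.
\end{lemma}
\begin{proof}
We use induction, the case $j=0$ being clear. The function $Y_{j-1}^u(k_j)$ is
nonincreasing in $u$ and equals $d_j$ at $\tau_j$. Adding a halfspace constraint
to a projection leaves the solution unchanged if it is satisfied, and otherwise
moves the solution to the bounding hyperplane. This gives the first two claims.
The third follows from Lemma~\ref{l-tail} for $u\le\tau_j$, and by induction for
$u\ge\tau_j$.
\end{proof}

The same release point tells us when constraint $j$ can be dropped from every
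later head problem. For $1\le j<i$, put $e=-\psi_{-\infty}(\tau_j)$ and define
the \emph{landmark}
\begin{equation}\label{e-landmark}
(\theta_{ij},M_{ij})=
\begin{cases}
\big(s,\ A(v(k_j+))\big) & z_j^{\tau_j}(k_j+)\le s,\\
\big(A^{-1}(e)-\tau_j,\ e\big) & z_j^{\tau_j}(k_j+)>s,\ e\ge0,\\
(-\infty,-\infty) & \mbox{otherwise},
\end{cases}
\end{equation}
where $A^{-1}(0)$ is the largest zero of $A$. Thus $\theta_{ij}$ is finite
exactly when $e\ge0$. We also put $(\theta_{i0},M_{i0})=(\kappa_i,\infty)$.

\begin{lemma}\label{l-landmark}
We have $\theta_{ij}\le s$, and the following hold.
\begin{itemize}
\item[(a)] If $\theta<\theta_{ij}$, the head problem and its pinned variant have
the same solution.
\item[(b)] If $j\ge1$ and $\theta\ge\theta_{ij}$, then
$F_{ij}(\theta)=F_{i,j-1}(\theta)$.
\item[(c)] If $j\ge1$ and $\theta_{ij}$ is finite, then
$M_{ij}\in\partial F_{ij}(\theta_{ij})$.
\end{itemize}
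\end{lemma}
\begin{proof}
There is nothing to prove for $j=0$. In the first case of \eqref{e-landmark},
$\psi_\theta(\tau_j)\le0$ for all $\theta\le s$. In the other two cases
$\psi_\theta(\tau_j)=A(\theta+\tau_j)-e$ for $\theta\le s$, and this is positive
at $s$. So in all cases $\theta_{ij}\le s$, and for $\theta\le s$ we have
$\psi_\theta(\tau_j)\le0$ exactly when $\theta\le\theta_{ij}$.

(a) The function $\psi_\theta$ has a root $u\le\tau_j$. Apply
Lemmas~\ref{l-release} and~\ref{l-clip}(a).

(b) If $\theta\ge s$, constraint $j$ follows from $z\ge\theta$ and $Z(k_i)=d_i$.
Let $\theta_{ij}<\theta<s$. Then $z_j^{\tau_j}(k_j+)>s$, so
$\partial F_j(s)=\{0\}$ by \eqref{e-release}. Also $\psi_\theta$ has a root
$u>\tau_j$. By Lemmas~\ref{l-release} and~\ref{l-clip}(b), the solution of the
reversed head problem has $Z(k_j)=d_j$. The solution for $F_{i,j-1}(\theta)$
therefore cannot have $Z(k_j)>d_j$, since it would then solve the reversed
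problem. The case $\theta=\theta_{ij}$ follows by continuity.

(c) In the second case of \eqref{e-landmark}, apply Lemma~\ref{l-clip}(a) with
$u=\tau_j$. In the first case, write $v^+=v(k_j+)$. For $\theta<s$,
Lemma~\ref{l-clip} gives a subgradient $A(\theta+u)$ with $v^+-u\ge s>\theta$.
So the left derivative of $F_{ij}$ at $s$ is at most $A(v^+)$.

For the right derivative, note that by (a) and continuity the solution at
$\theta=s$ is pinned, so it equals $s$ on $I$. On a small interval
$(s,s+\delta)$ the set of tight constraints among $1,\ldots,j$ is constant. Let
$l$ be the last of them, or $l=0$ if there are none. Tightness implies
$\theta\le s_{il}$ throughout this interval, so $s<\theta<s_{il}$ and $l<j$.
There $F_{ij}$ is the value of the pinned head problem for the pair $l<i$. By
Lemma~\ref{l-clip} it has a subgradient $A_{il}(\theta+u)\ge A_{ij}(\theta+u)$,
and its solution has the value
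\[
\max\{\theta,\min\{\alpha,v^+-u\}\},\qquad \alpha\ge s_{il}>s,
\]
just to the right of $k_j$. This value tends to $s$ as $\theta\downarrow s$, so
$\liminf(\theta+u)\ge v^+$. The right derivative at $s$ is thus at least
$A_{ij}(v^+)$.
\end{proof}

\subsection{Algorithm motivation}
By Lemmas~\ref{l-tail} and~\ref{l-clip}, we need to intersect the graph of
$\partial F_j$ with explicit decreasing curves. We never construct this graph.
We only decide on which side of it a given point lies.

A landmark splits the plane into four quadrants. In two of them the side follows
from monotonicity. In the third, constraint $j$ can be dropped. In the fourth it
is tight, and the question becomes a question about $\partial F_j$. A decreasing
curve cannot meet both of the last two quadrants. So all undecided points of the
curve pass through the same sequence of tight constraints, and this makes a fast
search possible.

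\section{CVaR projection algorithm}\label{s-alg}
Say that $(\theta,M)$ is \emph{above} $\partial F$ if $M\ge F'_-(\theta)$, and
\emph{below} it if $M\le F'_+(\theta)$. Both one-sided derivatives are $+\infty$
to the right of the domain. These two sets are closed, and they intersect in the
graph of $\partial F$. We write $(\theta,M)\preceq(\theta',M')$ if
$\theta\le\theta'$ and $M\ge M'$.

\paragraph{Pre- and post-processing.}
We first order the constraints and compute all $V(k_j)$ and $v(k_j+)$. The
output consists of at most $r+1$ intervals, with a formula for $z$ in terms of
$v$ on each. For each scenario, binary search among the $v(k_j+)$ finds an
interval on which its value occurs. By \S\ref{s-sorted}, any such interval gives
the right entry of $z$.

\paragraph{Algorithm state.}
For each processed constraint $j$ we store a release point $\tau_j$ and a number
$\alpha_j$ such that $z_j^{\tau_j}=\min\{\alpha_j,v-\tau_j\}$ on $(k_j,1)$.
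These determine the landmarks, since $e=h(s-\alpha_j)+A(\alpha_j+\tau_j)$.

\subsection{Test step}\label{s-test}
The procedure $\textsc{Test}(i,j,\theta,M)$ reports a side of $\partial F_{ij}$
on which $(\theta,M)$ lies. It compares both coordinates with the landmark and
uses the first case that applies.
\begin{enumerate}
\item If $\theta\le\theta_{ij}$ and $M\ge M_{ij}$, answer \emph{above}.
\item If $\theta\ge\theta_{ij}$ and $M\le M_{ij}$, answer \emph{below}.
\item If $\theta>\theta_{ij}$ and $M>M_{ij}$, return
$\textsc{Test}(i,j-1,\theta,M)$.
\item Otherwise $\theta<\theta_{ij}$ and $M<M_{ij}$. If $M\le0$, answer
\emph{below}. Compute
\[
a=A^{-1}(M),\qquad N=B(a)-h(s-\theta).
\]
If $N\le0$, answer \emph{above}. If $N>0$ and $j=0$, answer \emph{below}.
Otherwise compute
\[
b=B^{-1}(N),\qquad \alpha=\theta+b-a,
\]
and return the opposite of $\textsc{Test}(j,j-1,\alpha,N)$.
\end{enumerate}

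\subsection{Search and join steps}
A \emph{search curve} is a continuous map $\xi\mapsto P(\xi)$ from $\reals$ to
the plane that is nondecreasing for $\preceq$. To \emph{search} $\partial F_j$
along it, we maintain an open interval $J$, initially $\reals$. A \emph{cut} at
$\xi\in J$ calls $\textsc{Test}(j,j-1,P(\xi))$. It keeps the part of $J$ to the
right of $\xi$ if the answer is above, and the part to the left otherwise. We
cut until the answer is constant on $J$, at points chosen as in
\S\ref{s-complexity}. We return the left endpoint if that answer is below, and
the right endpoint otherwise.

For $\theta\in[-\infty,s)$, the procedure $\textsc{Join}(i,j,\theta)$ returns a
root $u$ of $\psi_\theta$ and an $\alpha$ satisfying \eqref{e-incl}. If $j=0$,
it solves $\int_I\max\{\theta,v-u\}=hs$ directly and takes $\alpha=v(0+)-u$. If
$j\ge1$, it searches $\partial F_j$ along $P(\xi)=(\alpha(\xi),T_j(\xi))$, where
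\begin{equation}\label{e-curve}
\alpha(\xi)=
\begin{cases}
s+A(\xi)/h & \theta=-\infty,\\
\theta+\xi-B^{-1}\big(B(\xi)+h(s-\theta)\big) & \theta>-\infty,
\end{cases}
\end{equation}
and returns $\alpha=\alpha(\xi)$ and $u=\xi-\alpha$. The function $\alpha(\xi)$
is nondecreasing, in the second case because $B$ is convex and nonincreasing. It
equals $s$ for very negative $\xi$ and tends to $\infty$ with $\xi$.

Algorithm~\ref{a-main} combines these steps, using at most $2r$ searches.

\begin{algorithm}[ht]
\caption{Projection onto $r$ CVaR constraints}\label{a-main}
\begin{algorithmic}[1]
\For{$i=1,\ldots,r$} \Comment{forward pass}
\State Compute the landmarks $(\theta_{ij},M_{ij})$ for $j<i$.
\State Take the largest $j<i$ with $\theta_{ij}>-\infty$, and set
$(\tau_i,\alpha_i)\gets\textsc{Join}(i,j,-\infty)$.
\State If $\tau_i>\tau_j$, set $(\tau_i,\alpha_i)\gets(\tau_j,\alpha_j)$.
\EndFor
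\State Take the largest $i$ with $\tau_i\ge0$. If $i=0$, return $v$.
\State Find $\theta$ by searching $\partial F_i$ along $(\xi,T_i(\xi))$. Set
$z=\min\{\theta,v\}$ on $(k_i,1)$.
\While{$i>0$ and $\theta<\kappa_i$} \Comment{backward pass}
\State Take the largest $j<i$ with $\theta<\theta_{ij}$, and set
$(u,\alpha)\gets\textsc{Join}(i,j,\theta)$.
\State Set $z=\max\{\theta,\min\{\alpha,v-u\}\}$ on $(k_j,k_i)$, and
$(i,\theta)\gets(j,\alpha)$.
\EndWhile
\State If $i>0$, set $z=\kappa_i$ on $(0,k_i)$. Return $z$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}\label{s-complexity}
A \emph{lookup} locates a key, by binary search, among the sorted scenario
values or among their images under $A$ or $B$. A three-way comparison with a
constant also counts as a lookup. Let $t$ be a scenario value located at
position $x\in(0,1)$, and let $\bar x$ be the nearest point to $x$ in
$[k_j,k_i]$. Then
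\[
B(t)=V(\bar x)-V(k_j)-t(\bar x-k_j),\qquad A(t)=B(t)+ht-V(k_i)+V(k_j),
\]
and similarly for $T_j$. So prefix sums give each table entry, and each affine
piece of these functions, in constant time. A landmark takes $O(1)$ lookups.

A \emph{run} evaluates $P(\xi)$ and tests it. It consists of at most $n=O(r)$
lookups, where we take $n\ge2$, separated by affine operations. On an interval
where the first $t$ lookups have constant outcomes, the state after them is an
affine function of $\xi$.

\begin{lemma}\label{l-monotone}
All runs of a search that reach the $t$th lookup use the same table there, and
the key is monotone in $\xi$, in a direction known to the run. These runs form
an interval of parameters. The runs that stopped earlier with final answer above
precede all others, and those that stopped earlier with final answer below
follow all others.
\end{lemma}
\begin{proof}
The keys used to evaluate the curve are clearly monotone. Suppose the points
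entering a call of \textsc{Test} are monotone in $\xi$ for $\preceq$. A point in
case 3 and a point in case 4 are incomparable, so at most one of these cases
occurs.

In case 4, let $(\theta,M)\preceq(\theta',M')$ with $M'>0$, and mark the
quantities computed from the second point with primes. Then $a\ge a'$ and
$N\le N'$. Thus every rule that answers above removes an initial part of the
chain of points, and every rule that answers below removes a final part.

Suppose both points reach the recursive call. Put $u=a-\theta$ and
$u'=a'-\theta'\le u$. By \eqref{e-clip}, the functions
$\max\{\theta,\min\{\alpha,v-u\}\}$ and
$\max\{\theta',\min\{\alpha',v-u'\}\}$ both have integral $hs$ on $I$. If
$\alpha'>\alpha$, the second would dominate the first, strictly where
$v-u>\alpha$. That set has positive length since $N>0$, a contradiction. Hence
$(\alpha',N')\preceq(\alpha,N)$. So the recursive call reverses both the order
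and the answer, and the lemma follows by induction.
\end{proof}

Number the outcomes of lookup $t$ so that they increase with $\xi$. Give the
stopped runs a smallest or a largest number, according to their answer. This
defines a nondecreasing integer function $\rho_t(\xi)$ with a range of length
$O(m)$. A search is finished once $\rho_1,\ldots,\rho_n$ are constant on $J$.
Below, an \emph{oracle} is any rule that says which side to keep at a cut.

\paragraph{Many constraints.}
Sort the scenarios, so that a lookup costs $O(L)$, where $L=O(\log(nm))$.
Suppose $\rho_1,\ldots,\rho_t$ are constant on $J$ and the affine state after
them is known. We show how to make the next $q$ outcomes constant with at most
$L$ cuts, for any oracle. Let $W(q)$ be the cost, excluding the calls to that
oracle.

For $q=1$ the key is affine, and binary search in the table gives $W(1)=O(L)$.
For $q$ a power of an integer $K\ge2$, consider
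\[
\rho=\rho_{t+1}+\cdots+\rho_{t+q}.
\]
It is nondecreasing and can be evaluated in $O(qL)$ operations. If it is
constant on an interval, so is every summand. We bisect its range, which has
length $O(qm)$. For the middle value $c$, we find the point of the closure of
$J$ that separates $\rho<c$ from $\rho\ge c$, and cut there if the point lies in
$J$. In either case the range of $\rho$ on $J$ is halved.

To find that point, take a copy of $J$. Apply the procedure to $K$ consecutive
groups of $q/K$ lookups, with the oracle that keeps the left side when
$\rho(\xi)\ge c$ and the right side otherwise. On the resulting interval $\rho$
is constant. The desired point is its left endpoint if this constant is at least
$c$, and its right endpoint otherwise. Updating the affine state after each
group costs $O(qL/K)$. Therefore
\[
W(q)\le LK\big(W(q/K)+O(qL^2)\big),\qquad\mbox{so}\qquad
W(K^D)=O(K^{D+1}L^{D+2}).
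\]
Take $K=\lceil n^{1/D}\rceil$, padding with constant outcomes. A search then
costs
\begin{equation}\label{e-search}
n^{1+1/D}\,O(L)^{D+2},
\end{equation}
including its own $L$ runs.

Let $\gamma>0$ be a constant and $r>m^\gamma$. Then $L=O(\log r)$, and sorting
costs $O(m\log r)$. With $D$ of order $\sqrt{\log r/\log\log r}$, all searches
and landmarks together cost $r^2\,2^{O(\sqrt{\log r\log\log r})}$.

\paragraph{Few constraints.}
For $r\le m^\gamma$ we do not sort. Lookups walk down a balanced search tree on
the scenarios, which is built on demand \cite{KMR}. On its first visit, a node
finds the median of its scenarios, splits them, and computes the prefix sums at
the median. This costs $O(m/2^d)$ at depth $d$ \cite{BFPRT}. We choose the cuts
so that few nodes are visited.

Choose an integer $w=O(\log n)$, $w\ge2$, with $nw+1\le2^{w/2}$. Call $J$
\emph{$(t,g)$-fixed} if, in each of the first $t$ lookups, the first $gw$
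comparisons have constant results on $J$. The procedure $\textsc{Refine}(t,g)$
takes such an interval and an oracle, and makes the first $t$ outcomes constant.
If $gw$ is at least the length of a lookup, it does nothing. Otherwise it
proceeds as follows.
\begin{enumerate}
\item For $t'=1,\ldots,t$, treat the next $w$ comparisons of lookup $t'$ in
turn. The interval is already $(t'-1,g+1)$-fixed, so all runs in $J$ reach this
lookup or none do. If they do, the next comparison is with a known entry, and
its result is monotone in $\xi$. Call $\textsc{Refine}(t'-1,g+1)$ on a copy of
$J$, with this comparison as the oracle. The key is affine on the returned
interval, which gives the point where the result changes. Cut $J$ there if the
point lies in $J$.
\item The interval is now $(t,g+1)$-fixed. Call $\textsc{Refine}(t,g+1)$ with
the original oracle.
\end{enumerate}
A search is one call of $\textsc{Refine}(n,0)$. Each call makes at most $nw+1$
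recursive calls, so there are at most $2^{gw/2}$ calls with second argument $g$.
Each call also makes $O(nw)$ runs of at most its first $t$ lookups, at points of
its own interval. These serve to query the oracle, and to read off the fixed
results and affine states.

Fix a depth $d$ and let $g=\lceil(d+1)/w\rceil$. A call with second argument
$g$, together with all its descendants, visits at most $n$ nodes of depth $d$,
because its interval is $(t,g)$-fixed. A call with a smaller second argument
itself visits $O(n^2w)$ such nodes. Preprocessing and landmarks add $O(r^2)$
paths. So the whole algorithm visits at most $\min\{2^d,n^C2^{d/2}\}$ nodes of
depth $d$, for an absolute constant $C$. Building them costs
\[
\sum_{d\ge0}O(m)\min\{1,n^C2^{-d/2}\}=O(m\log n).
\]
The remaining work is $n^{O(1)}\sqrt m\log(m+1)$, which is $O(m)$ if $\gamma$ is
small enough. Post-processing costs $O(m\log(r+1))$ in both cases. This gives
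the operation count in Theorem~\ref{t-main}.

\subsection{Correctness}
We argue by induction along the forward pass. Tests and searches for
$\partial F_i$ use only $\tau_1,\ldots,\tau_{i-1}$, which we may assume to be
release points.

\paragraph{Test step.}
Cases 1 and 2 follow from Lemma~\ref{l-landmark}(c) and convexity, or for $j=0$
from the domain of $F_{i0}$. Case 3 follows from Lemma~\ref{l-landmark}(b). In
case 4, a point with $M\le0$ is below because $F_{ij}$ is nondecreasing.

Let $M>0$ and $u=a-\theta$. By Lemma~\ref{l-landmark}(a), $F_{ij}$ agrees near
$\theta$ with its pinned variant. So $A(\theta+u^\star)\in\partial
F_{ij}(\theta)$ for every root $u^\star$ of $\psi_\theta$, by
Lemma~\ref{l-clip}. If $\psi_\theta(u)\ge0$, there is a root $u^\star\ge u$.
Then $M=A(\theta+u)\le A(\theta+u^\star)$, and the point is below. In the same
way, it is above if $\psi_\theta(u)\le0$.

Since $z_j^u\le v-u$ on $I$, we have $\psi_\theta(u)\le N$, with equality for
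$j=0$. This settles the cases $N\le0$ and $j=0$. Otherwise $b>a>\min_I v$, so
$N=B(b)=T_j(\alpha+u)$. If $(\alpha,N)$ is above $\partial F_j$, then
\eqref{e-alpha} has a minimizer that is at least $\alpha$. Hence
$z_j^u\ge\min\{\alpha,v-u\}$ on $I$, and $\psi_\theta(u)\ge0$ by \eqref{e-clip}.
If $(\alpha,N)$ is below, there is a minimizer that is at most $\alpha$, and
$\psi_\theta(u)\le0$. In both cases the opposite answer is correct.

\paragraph{Search and join steps.}
For each curve we use, $P(\xi)$ is not below the graph when $\xi$ is very
negative, and not above it when $\xi$ is very large. Suppose the answer on the
final interval is below. Then its left endpoint is finite and was answered
above. The corresponding point is also a limit of points that are below, so it
lies on the graph. The other case is symmetric.

The output of \textsc{Join} therefore satisfies \eqref{e-incl}. By
Lemma~\ref{l-tail}, $z_j^u=\min\{\alpha,v-u\}$ on $I$. Then $\psi_\theta(u)=0$
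follows from \eqref{e-curve}, using \eqref{e-clip} for finite $\theta$ and
$\int_I z_j^u=h\alpha-A(\alpha+u)$ for $\theta=-\infty$.

\paragraph{Forward pass.}
Let $j$ be the index chosen in line 3. If $j\ge1$, then
$\psi_{-\infty}(\tau_j)\le0$, so $\tau_j$ is a root whenever a larger root
exists. After line 4, $u=\tau_i$ is thus a root with $u\le\tau_j$. The profile
$z=z_j^u=y_j^u$ has $Z(k_i)=d_i$ and equals $\min\{\alpha_i,v-u\}$ on $(k_j,1)$.

We claim that $y_l^u=z$ for $j\le l<i$. Suppose $l>j$ and the claim holds for
$l-1$. Since $\theta_{il}=-\infty$,
\[
Y_{l-1}^{\tau_l}(k_i)=Z_l^{\tau_l}(k_i)>d_i=Y_{l-1}^u(k_i).
\]
Lemma~\ref{l-release} gives $u>\tau_l$, and then $y_l^u=z$. It follows that
$y_{i-1}^u=z=z_i^u$.

Now let $\theta<z(k_i+)$. Then $\theta<s$ and $\psi_\theta(u)=0$, so the
restriction of $z$ to $(0,k_i)$ attains $F_{ij}(\theta)$ by
Lemma~\ref{l-clip}(a). It satisfies constraints $j+1,\ldots,i-1$, so it attains
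$F_i(\theta)$. Thus $F_i$ is constant for these $\theta$, and $\tau_i$ satisfies
\eqref{e-release}.

\paragraph{Backward pass.}
By Lemma~\ref{l-release}, $y_r^0=z_i^0$ for the index in line 6. By
Lemma~\ref{l-tail}, line 7 gives this profile on $(k_i,1)$, and the remaining
part is the solution for $F_i(\theta)$. The loop preserves this property.
Indeed, Lemma~\ref{l-landmark}(b) lets us drop constraints $i-1,\ldots,j+1$, and
Lemma~\ref{l-landmark}(a) lets us pin constraint $j$. Lemmas~\ref{l-clip}
and~\ref{l-tail} then give the formula in line 10, and show that the part on
$(0,k_j)$ is the solution for $F_j(\alpha)$. If $\theta=\kappa_i$, the constant
$\kappa_i$ is the only feasible profile. So Algorithm~\ref{a-main} returns
$y_r^0$.

\subsection{Lower bound}
Ben-Or \cite{BenOr} proved that an algebraic computation tree deciding
membership in a subset of $\reals^m$ with $Q$ connected components has depth
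$\Omega(\log Q)-O(m)$.

Take equal probabilities and split the scenarios into $r+1$ groups whose sizes
differ by at most one. Let $c_j$ be the indicator vector of the first $j$
groups, and $c=c_1+\cdots+c_r$. Let $k_j$ be the mass of the first $j$ groups,
and choose the limits so that all constraints are tight at $c$. Near $c$, the
feasible set is given by the inequalities $c_j^Tz\le c_j^Tc$, whose normals are
independent. So the projection $\Pi$ satisfies $\Pi(2c)=c$.

For $v$ near $2c$ we have $v-\Pi(v)=\sum_j\lambda_jc_j$, with every $\lambda_j$
near $1$, so all constraints are tight at $\Pi(v)$. If also $\Pi(v)=v/2$, then
$\Pi(v)$ lies in the span of the $c_j$, and tightness forces $\Pi(v)=c$. Thus
$2c$ is an isolated point of $\{v\mid\Pi(v)=v/2\}$, and so is each of its
permutations. The groups have size at most $2m/(r+1)$, so there are at least
$((r+1)/6)^m$ distinct permutations.

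Membership in this set takes $O(m)$ operations once $\Pi(v)$ is known. Ben-Or's
theorem and the trivial bound $\Omega(m)$ give $\Omega(m\log(r+1))$. This
completes the proof of Theorem~\ref{t-main}.

\section{Extensions and variations}\label{s-ext}
\paragraph{Sorted input.}
If $v$ is sorted, the prefix sums and the output take $O(m+r)$ operations. Using
\eqref{e-search} with a constant $D$ gives the bound $O(m+r^{2+\epsilon})$ for
every fixed $\epsilon>0$. This extends the linear bound of \cite{RC,LPDB} for
sorted input from one constraint to almost $\sqrt m$ constraints.

\paragraph{More constraints.}
For $r$ around $\sqrt m$ or larger, our upper and lower bounds do not match. We
do not know whether a nearly linear exact algorithm exists for all $r\le m$.

\paragraph{Finite precision.}
The results concern exact arithmetic. We have not analyzed rounding errors or
tested an implementation.

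\end{document}
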